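# On the inner budgets for which a smoothed penalty turns elitist local search into global search

Claude

*Autonomous unpublished manuscript*

**Abstract** Rocha, Costa and Fernandes combined a coercive smoothed penalty with an elitist stochastic solver, whose convergence proof needs moves that can reach the global minimum from anywhere. We ask what their algorithm does when all moves are short and each subproblem receives a finite, warm-started run. The moves have a fixed scale and a bounded density. The problem has $q\ge1$ equality constraints, a connected regular feasible set, no infeasible traps, and finitely many local minimizers with power-law sublevel volumes. Let the number of inner iterations grow like $\mu^{-\beta}$, where $\mu$ is the smoothing parameter, and let the population at outer iteration $k$ grow slightly faster than $\log k$. We prove that, with probability one, all accumulation points are global minimizers when $q\le\beta<\beta^*$, for an explicit $\beta^*$. If $0<\beta<q$, every feasible point is an accumulation point. If $\beta>\beta^*$ and the penalty weights are prescribed, the iterates converge to a nonglobal minimizer with positive probability. Thus the penalty updates can make a local solver global, and additional inner iterations can destroy this property. For populations of size $o(\log k)$ we classify the limiting behavior at all noncritical budgets.

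**Keywords** Global optimization · Penalty function · Elitist search · Markov chains

## 1 Introduction

This paper studies how the two cycles of a penalty method interact when the inner cycle is a stochastic local search. We consider

$$\min_{x\in\Omega} f(x)\quad\text{subject to}\quad h_i(x)=0,\ i=1,\dots,q,\qquad d_i(x)\le0,\ i=1,\dots,p', \tag{1}$$

where $\Omega\subset\mathbb R^n$ is a compact box, $1\le q<n$ and $p'\ge0$. A problem without equalities takes this form after adding a variable $x_{n+1}$ and the constraint $x_{n+1}=0$.

Penalty and augmented Lagrangian methods for global optimization normally presuppose an approximate global solution of every subproblem [1–4]. Building on [5,6], Rocha, Costa and Fernandes [1] introduced a coercive penalty with a weight $\tau$ and a smoothing parameter $\mu$. They treated the subproblems with the artificial fish swarm (AFS) algorithm and analyzed the two cycles separately. Their inner analysis follows Rudolph [7]. It requires that a single move, from any position, hit the nearly optimal set with probability bounded away from zero.

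However, the random move of a fish is confined to its visual scope [8], and short moves with elitist selection cannot leave a basin. On the other hand, selection is elitist only while $\tau$ and $\mu$ stay fixed. This suggests a question: *can the penalty updates supply the escapes that the inner solver cannot make?*

The answer depends on the inner budget. Let $\mu$ be multiplied by $\gamma<1$ at each outer iteration $k$, and let the inner cycle run for about $\mu^{-\beta}$ iterations. Under Assumptions A1–A4 below, the critical exponent is

$$\beta^*=q+(1-\gamma)\,\Theta\,\kappa .$$

Here $\Theta\in(0,1]$ records how often $\tau$ is increased, and equals $1$ for constant $\tau$. The number $\kappa$ is the smallest volume exponent of a nonglobal local minimizer. It equals $(n-q)/2$ for smooth nondegenerate problems with equalities only. We prove the following, for populations of size $k^{o(1)}$.

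- If $q\le\beta<\beta^*$ and the population grows faster than $\log k$, all accumulation points are almost surely global minimizers (Theorem 2).
- If $\beta>\beta^*$ and the weights are prescribed, the algorithm fails with positive probability. For adaptive weights the same holds when $\beta>q+(1-\gamma)\kappa$ (Theorem 3).
- If $0<\beta<q$, the accumulation points fill the feasible set (Theorem 4).
- With populations of size $o(\log k)$ and noncritical $\beta\ge q$, the iterates either accumulate at every local minimizer or converge to one with a small volume exponent, whatever its objective value (Theorem 5).

The mechanism is that an update of the parameters raises the penalty of an imperfect iterate to a power. A negligible penalty can become very large. The solver then accepts any move that clearly reduces infeasibility, even if it goes uphill in $f$, and a few such moves can cross a barrier.

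Earlier guarantees for methods with local moves are of other kinds. Evolution strategies with step-size control are shown to approach critical points [9,10]. Simulated annealing, including its constrained version, reaches global minima by accepting worse points at a temperature [11–13]. Critical population sizes are known for genetic algorithms [14]. Changing penalty weights to leave local minima is an old heuristic [15], and the effect of fixed weights on discrete evolutionary algorithms is analyzed in [16]. In our setting the penalty acts much like the energy reservoir of Creutz [17], and the resulting dynamics resembles basin hopping [18]. We know of no earlier theorem in which penalty updates alone give global convergence to an elitist local search on a continuous domain, or in which this holds only for a bounded range of budget exponents.

Section 2 describes the penalty and the algorithm. Section 3 analyzes the inner cycle, and Section 4 proves the convergence theorems. Section 5 contains examples and a comparison with other penalties, and Section 6 concludes.

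## 2 Penalty Method

We list the functions $h_i$, $-h_i$ and $d_i$ as $g_1,\dots,g_p$. Unlike [1], we do not relax the equalities. Put

$$H(x)=\max_i g_i(x)\ge0,\qquad F=\{x\in\Omega:H(x)=0\}.$$

We write $B(x,r)$ for an open Euclidean ball and $|A|$ for volume. Sets defined through $f$ or $H$ are subsets of $\Omega$. The following assumptions hold throughout.

**A1** The function $f$ is Lipschitz and the $g_i$ are continuous. The set $F$ is nonempty, connected and interior to $\Omega$. The constraints are $C^1$ near $F$. At each point of $F$, the gradients of the $h_i$ and of the active $d_i$ are linearly independent.

**A2** Problem (1) has finitely many local minimizers $z_j$, with values $f_j$. For each $j$ there is $\kappa_j>0$ such that the feasible points near $z_j$ with $f\le f_j+T$ have $(n-q)$-dimensional measure of exact order $T^{\kappa_j}$ as $T\downarrow0$.

**A3** A fish at $x$ draws its trial point from a density $\rho(x,\cdot)$. This density is at least $c_1>0$ on $B(x,r)$, at most $c_2$ everywhere, and zero outside $B(x,R)$, where $0<r\le R$. The radius $R$ is so small that the balls $\bar B(z_j,2R)$ are disjoint and $z_j$ is the only minimizer of $f$ on $F\cap\bar B(z_j,2R)$.

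**A4** For every $x\in\Omega\setminus F$ there is $y\in\Omega\cap B(x,r)$ with $H(y)<H(x)$.

Finitely many local minimizers are necessarily strict, so the condition on $R$ holds for every sufficiently small visual scope. Assumption A4 holds if $H$ has no infeasible local minimizer.

### 2.1 The penalty-based algorithm

The penalty of [1] uses $P(t)=1+\tanh t$ for $t\le0$ and $P(t)=1+\sinh t$ for $t>0$. The subproblem at outer iteration $k$ has the objective

$$\phi^k=f+Q_k,\qquad Q_k(x)=\tau_k\mu_k\sum_{i=1}^pP\big(g_i(x)/\mu_k\big).$$

**Algorithm 1** Choose $x^{(0)}\in\Omega\setminus F$, $\tau_1\ge1$, $\mu_1\in(0,1]$, $\gamma_\tau>1$, $0<\gamma<1/\gamma_\tau$, $\beta>0$ and $N_0>0$. Choose nondecreasing population sizes $m_k\ge1$ with $\log m_k=o(\log k)$. For $k=1,2,\dots$:

1. Place $m_k$ fish at $x^{(k-1)}$.
2. Perform $N_k=\lceil N_0\gamma^{-\beta k}\rceil$ inner iterations. In each one, every fish $x$ independently draws $y$ from $\rho(x,\cdot)$, and moves to $y$ if $y\in\Omega$ and $\phi^k(y)\le\phi^k(x)$.
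3. Let $x^{(k)}$ be the position of a fish with the smallest value of $\phi^k$.
4. Set $\mu_{k+1}=\gamma\mu_k$. Choose $\tau_{k+1}\in\{\tau_k,\gamma_\tau\tau_k\}$ by any rule that depends only on the past.

Step 4 includes the rule of [1], which increases $\tau$ when infeasibility has not decreased enough. We call the weights *prescribed* if the sequence $\{\tau_k\}$ is fixed in advance. Define

$$\ell_k=\log\frac1{\tau_k\mu_k},\qquad \delta_k=\mu_k\ell_k,\qquad \theta_k=\frac{\ell_k}{k\log(1/\gamma)},\qquad\Theta=\limsup_k\theta_k .$$

If $\pi$ is the lower limit of the fraction of iterations at which $\tau$ is increased, then

$$\Theta=1-\pi\,\frac{\log\gamma_\tau}{\log(1/\gamma)}\in(0,1].$$

The critical exponents are

$$\beta_j=q+(1-\gamma)\Theta\kappa_j,\qquad \beta^*=\min\{\beta_j: z_j\text{ is not a global minimizer}\},$$

with $\min\emptyset=\infty$. They are deterministic for prescribed weights, and may depend on the run otherwise.

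Below, $c$ and $C$ denote positive constants that do not depend on $k$ or on the run, and $\asymp$ means equality up to such constants. For large $k$, uniformly over all runs,

$$\ell_k\asymp k,\quad \delta_k\asymp k\gamma^k,\quad \mu_k=o(\delta_k),\quad \delta_{k+1}/\delta_k\to\gamma,\quad|\theta_{k+1}-\theta_k|\le C/k. \tag{2}$$

### 2.2 Smoothed penalty function

**Property 1** For all $x\in\Omega$,
$$\tfrac12e^{(H(x)-\delta_k)/\mu_k}\le Q_k(x)\le p\,e^{(H(x)-\delta_k)/\mu_k}.$$

*Proof* We have $e^t/2\le P(t)\le e^t$ for $t\ge0$, and $0<P(t)\le1$ for $t\le0$. Moreover $H\ge0$ and $\tau_k\mu_k=e^{-\delta_k/\mu_k}$. □

**Property 2** There is a constant $C_0$ such that $\phi^k(y)\le\phi^k(x)$ implies
$$H(y)\le\max\{H(x),\delta_k\}+C_0\mu_k,$$
and $\phi^k(y)\le\max_\Omega f+1$ implies $H(y)\le\delta_k+C_0\mu_k$.

*Proof* Let $\Delta=\max_\Omega f-\min_\Omega f$. The hypotheses give $Q_k(y)\le Q_k(x)+\Delta$ and $Q_k(y)\le\Delta+1$, respectively. Apply Property 1 and take $C_0=\log(2(p+\Delta+1))$. □

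Exchanging $x$ and $y$, we see that a trial $y\in\Omega$ is always accepted from $x$ if

$$H(x)>\max\{H(y),\delta_k\}+C_0\mu_k. \tag{3}$$

**Property 3** Uniformly on $\Omega$,
$$Q_{k+1}(x)\asymp\big(e^{(1-\gamma)\ell_k}Q_k(x)\big)^{1/\gamma}.$$

*Proof* Since $\ell_{k+1}-\ell_k$ is bounded, Property 1 shows that both sides are of order $\exp(H(x)/(\gamma\mu_k)-\ell_k)$. □

Thus an update enlarges beyond all bounds any penalty much greater than $(\tau_k\mu_k)^{1-\gamma}$, although this quantity tends to zero.

## 3 Solving the bound constrained subproblems

### 3.1 Volumes and basins

**Lemma 1**

(a) We have $\operatorname{dist}(x,F)\le CH(x)$ on $\Omega$, and $|\{H\le s\}|\le Cs^q$ for $s>0$.

(b) Fix $\varrho>0$ and $0\le u<v$. For all $z\in F$ and all small $s$,
$$|\{x\in B(z,\varrho):us\le H(x)\le vs\}|\ge cs^q.$$

(c) Fix $0\le u<1$. If $T$ and $s/T$ are small enough, then
$$|\{x\in B(z_j,r/2):f(x)\le f_j+T,\ us\le H(x)\le s\}|\asymp T^{\kappa_j}s^q.$$

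*Proof* By A1, each feasible point has a neighborhood with bi-Lipschitz $C^1$ coordinates $(\xi,\zeta,\omega)$, where $\omega=h(x)$ and $\zeta$ lists the inequalities active at that point. There $F=\{\zeta\le0,\ \omega=0\}$ and $H=\max\{\|\omega\|_\infty,\zeta_1,\zeta_2,\dots\}$. Finitely many such neighborhoods cover $F$, and $H$ is bounded away from zero outside their union. This gives (a).

For (b), combine the feasible values $(\xi,\zeta)$ close to those of $z$, which have measure at least $c$, with all $\omega$ satisfying $us\le\|\omega\|_\infty\le vs$. The lower bound in (c) follows in the same way, using the feasible points near $z_j$ with $f\le f_j+T/2$ and the Lipschitz continuity of $f$.

For the upper bound, each point of the set is within $Cs$ of a feasible point with $f\le f_j+2T$. By A3, the set therefore shrinks to $z_j$ as $T\to0$, and lies in a chart centered there. Subtracting $s$ from every component of $\zeta$ and setting $\omega=0$ produces a feasible point with $f\le f_j+2T$. For fixed $\omega$ this map is a translation. Assumption A2 and Fubini's theorem finish the proof. □

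**Remark 1** Suppose that the data are $C^2$, and that strict complementarity and the second-order sufficient condition hold at $z_j$. Then $f-f_j\asymp\|\xi\|^2+\|\zeta\|_1$ on $F$ near $z_j$. Hence $\kappa_j=(n-q+a_j)/2$, where $a_j$ is the number of active inequalities.

Fix $\eta\in(0,1]$ so small that distinct values among the $f_j$ differ by more than $2\eta$, and that

$$z\in F\cap\bar B(z_j,2R),\quad f(z)\le f_j+2\eta\quad\Longrightarrow\quad\|z-z_j\|<r/4. \tag{4}$$

**Definition 1** In outer iteration $k$, a fish is *captured at* $z_j$ if it belongs to
$$W_j^k=\{x\in B(z_j,r/2):\phi^k(x)\le f_j+\eta\}.$$
We say that $x^{(k)}$ is captured at $z_j$ if $x^{(k)}\in W_j^k$.

**Lemma 2** Let $k$ be large and $x\in W_j^k$. Then $H(x)\le2\delta_k$ and $f(x)\ge f_j-C\delta_k$. Every trial accepted from $x$ belongs to $W_j^k$. If $f_j<f_l$, then $\phi^k(x)<\phi^k(x')$ for all $x'\in W_l^k$.

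*Proof* Let $y$ be $x$ itself or an accepted trial. Then $\|y-z_j\|<3R/2$, and $H(y)\le2\delta_k$ by Property 2. By Lemma 1(a), some $z\in F\cap\bar B(z_j,2R)$ is within $C\delta_k$ of $y$. Hence $f(y)\ge f_j-C\delta_k$ and $f(z)\le f_j+2\eta$. Now (4) gives $y\in B(z_j,r/2)$. The last claim follows from $f_j+\eta<f_l-C\delta_k$. □

In particular, for large $k$, a fish captured at a nonglobal minimizer never solves its subproblem, however long the inner cycle runs.

### 3.2 Descent

The *middle* of outer iteration $k$ is the state after $\lfloor N_k/2\rfloor$ inner iterations. We use the following bound twice. Suppose that fewer than $J$ successes can occur before some goal is reached, and that until then each trial is a success with conditional probability at least $s$. Splitting $N$ trials into $J$ blocks gives

$$\mathbf P[\text{the goal is not reached in }N\text{ trials}]\le Je^{-s\lfloor N/J\rfloor}. \tag{5}$$

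**Lemma 3** Fix $\epsilon>0$ and let $k$ be large. From any starting point, a fish visits $\{H<\epsilon\}$ within $N_k/4$ inner iterations with probability at least $1-e^{-cN_k}$. After such a visit it stays in $\{H\le2\epsilon\}$ for the rest of the outer iteration.

*Proof* By A4, continuity and compactness, there is $\sigma>0$ such that, whenever $H(x)\ge\epsilon$, the set
$$\{y\in B(x,r):H(y)\le H(x)-2\sigma\}$$
has volume at least $\sigma$. Call a trial in this set a success. It is accepted, by (3). Property 2 shows that $H$ rises by at most $\sigma$ between successes. So only boundedly many successes precede the visit, and (5) applies. The last assertion also follows from Property 2. □

From now on, $\epsilon_0>0$ is such that $H(x)\le2\epsilon_0$ implies $\operatorname{dist}(x,F)<r/4$.

**Lemma 4** Let $\beta\ge q$ and let $k$ be large.

(a) From any starting point, a fish is captured by the middle of iteration $k$ with probability at least $1-e^{-ck}$.

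(b) Let $T_k$ be a small positive constant, or let $T_k=\gamma^{bk}$ with $0<b<\min\{1,(\beta-q)/\kappa_j\}$. Suppose that a fish is captured at $z_j$ at the middle. With conditional probability at least $1-e^{-ck}$, its final position satisfies
$$\phi^k(x)\le f_j+T_k+p\,e^{-(1-\gamma/2)\ell_k}. \tag{6}$$

*Proof* On the set $S=\{H\le\gamma\delta_k/2\}$, Property 1 gives $Q_k\le pe^{-(1-\gamma/2)\ell_k}\to0$.

(a) By Lemma 3 we may assume that, after $N_k/4$ inner iterations, the fish stays within $r/4$ of $F$. Let $x$ be an uncaptured position and $z$ a nearest feasible point. We choose a target $a\in F$.

- If $\phi^k(x)>\max_\Omega f+1$, take $a=z$. In the remaining cases $\|x-z\|\le C\delta_k$, by Property 2.
- If $z\in B(z_j,r/3)$ for some $j$, take $a=z_j$. Then $x\in B(z_j,r/2)$, so $\phi^k(x)>f(a)+\eta$.
- Otherwise $z$ lies in a compact subset of $F$ that contains no local minimizer. There is then $a\in F\cap B(z,r/2)$ with $f(a)\le f(z)-\sigma$, where $\sigma>0$ does not depend on $z$.

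Fix a small $\varrho>0$ and call a trial in $S\cap B(a,\varrho)$ a success. By Lemma 1(b), it has probability at least $c\delta_k^q$. In the first case, a success brings $\phi^k$ below $\max_\Omega f+1$. In the other cases, it lowers $\phi^k$ by a fixed amount. Hence boundedly many successes precede capture. Since $N_k\delta_k^q\ge ck^q$, (5) proves (a).

(b) The fish stays in $B(z_j,r/2)$, and every point of this ball is within distance $r$ of it. By Lemma 1(c), each trial falls in $S\cap B(z_j,r/2)\cap\{f\le f_j+T_k\}$ with probability at least $cT_k^{\kappa_j}\delta_k^q$. One such trial gives (6), and $N_kT_k^{\kappa_j}\delta_k^q\ge ck$. □

**Lemma 5** Fix $\theta>0$ and $b$ with $(1-\gamma)\theta<b<1$. Let $k$ be large and $\theta_k\le\theta$. If $x\in W_j^k$ satisfies (6) with $T_k=\gamma^{bk}$, then $x\in W_j^{k+1}$.

*Proof* Lemma 2 and $\delta_k=o(\gamma^{bk})$ give $Q_k(x)\le C(\gamma^{bk}+e^{-(1-\gamma/2)\ell_k})$. Therefore
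$$e^{(1-\gamma)\ell_k}Q_k(x)\le C\big(\gamma^{(b-(1-\gamma)\theta)k}+e^{-\gamma\ell_k/2}\big)\to0.$$
By Property 3, $Q_{k+1}(x)\to0$. By (6), $f(x)\le f_j+o(1)$. □

### 3.3 Escape

Since $F$ is compact and connected, there is an integer $J\ge2$ with the following property. Any two feasible points are joined by a *chain* $a_0,\dots,a_J\in F$ with $\|a_l-a_{l-1}\|<r/4$, repetitions being allowed.

**Definition 2** Given $w\in(\gamma,1)$, the iterate $x^{(k)}$ is *exposed* if $w\delta_k\le H(x^{(k)})\le\delta_k$.

**Lemma 6** Let $\beta\ge q$, fix $w$ and $j$, and let $k$ be large. Suppose that $x^{(k-1)}$ is exposed or is captured at $z_j$. Then each fish ends iteration $k$ captured at $z_j$ with conditional probability at least $c$.

*Proof* In both cases $H(x^{(k-1)})\le2\delta_{k-1}$. By (2) and Property 2, every trial accepted in iteration $k$ lies in $A=\{H\le3\delta_k/\gamma\}$. Also $|A|\le C\delta_k^q$.

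Suppose first that $x^{(k-1)}$ is exposed. Fix $\lambda\in(1,w/\gamma)$. By (2), the fish starts with $H\ge\lambda\delta_k$. Take a chain from a nearest feasible point $a_0$ to $a_J=z_j$, and fix numbers
$$\lambda>v_1>u_1>v_2>u_2>\dots>v_{J-1}>u_{J-1}>1.$$
Define
$$
\begin{aligned}
G_l&=\{x\in B(a_l,r/4):u_l\delta_k\le H(x)\le v_l\delta_k\},\qquad 1\le l<J,\\
G_J&=\{x\in B(z_j,\varrho):H(x)\le\delta_k/2\}.
\end{aligned} \tag{7}
$$
Here $\varrho\le r/4$ is a constant so small that $G_J\subset W_j^k$. Each $G_l$ has volume at least $c\delta_k^q$.

Let the fish be at its starting point if $l=1$, and in $G_{l-1}$ if $l>1$. Then all of $G_l$ is within distance $r$ of it, and a trial in $G_l$ is accepted, by (3). Until a trial falls in $A$ the fish does not move, so its trials are independent and identically distributed. The first trial in $A$ thus occurs within $\lfloor N_k/J\rfloor$ steps, and lies in $G_l$, with probability at least
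$$\frac{c_1|G_l|}{c_2|A|}\Big(1-(1-c_1|G_l|)^{\lfloor N_k/J\rfloor}\Big)\ge c,$$
because $N_k\delta_k^q\to\infty$. Multiplying these $J$ bounds proves the claim.

Now suppose that $x^{(k-1)}$ is captured at $z_j$. Either it already belongs to $W_j^k$, or $\phi^k(x^{(k-1)})>f_j+\eta$. In the latter case a trial in $G_J$ is accepted, and the last step of the preceding argument applies. □

It remains to show that exposure occurs. Let $\mathscr F_k$ be the history through outer iteration $k$. To separate the iterations under study from the past, we put
$$k(i)=(i+1)^2-1.$$
We order the trials within each inner iteration by fish. Every trial then has conditional density at most $c_2$ given the earlier ones.

**Lemma 7** Let $D_k$ be deterministic sets with $|D_k|\le C/(m_kN_k)$ and $\sup_{D_k}H\to0$. Almost surely, for all large $i$ and $k=k(i)$,
$$\mathbf P[\text{no fish is in }D_k\text{ at the middle of iteration }k\mid\mathscr F_{i^2}]\ge c.$$

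*Proof* The first $l$ outer iterations contain at most $Cm_lN_l$ trials. The probability that a trial of the first $i^2$ iterations lies in $D_k$ is therefore at most $CN_{i^2}/N_k\le C\gamma^{2\beta i}$, which is summable. Since $x^{(0)}$ is infeasible, it is outside $D_k$ for large $k$. Hence, almost surely, $x^{(i^2)}\notin D_k$ for all large $i$. The subsequent trials, up to the middle of iteration $k$, all avoid $D_k$ with conditional probability at least $(1-c_2|D_k|)^{Cm_kN_k}\ge c$. □

**Lemma 8** Let $\beta\ge q$ and $\theta\in(0,1]$. Let $\mathcal J$ be a set of indices such that
$$\beta<q+(1-\gamma)\theta\kappa_j\quad\text{for all }j\in\mathcal J. \tag{8}$$
There is $w\in(\gamma,1)$ for which the following holds almost surely. For all large $i$ with $\theta_{i^2}\ge\theta$, and $k=k(i)$,
$$\mathbf P[x^{(k)}\text{ is exposed, or captured at some }z_j\text{ with }j\notin\mathcal J\mid\mathscr F_{i^2}]\ge c/m_k.$$

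*Proof* Put $b_j=(\beta-q)/\kappa_j$. By (8), we can choose $\gamma<w<w'<1$ with $b_j<(1-w')\theta$ for all $j\in\mathcal J$. Let $s_k$ be a constant multiple of $k\gamma^k$ such that $2\delta_k\le s_k$ on all runs, and set
$$T_{k,j}=(m_kN_ks_k^q)^{-1/\kappa_j}.$$
Then $T_{k,j}\to0$ and $T_{k,j}=\gamma^{k(b_j+o(1))}$. By (2), $\theta_k\ge\theta-C/i$. Consequently, for $j\in\mathcal J$,
$$s_k=o(T_{k,j}),\qquad p\,e^{-(1-w')\ell_k}\le T_{k,j}. \tag{9}$$
Define
$$
\begin{aligned}
D_k&=\bigcup_{j\in\mathcal J}\{x\in B(z_j,r/2):f(x)\le f_j+2T_{k,j},\ H(x)\le s_k\},\\
V_j&=\{x\in B(z_j,r/2):f(x)\le f_j+T_{k,j},\ w\delta_k\le H(x)\le w'\delta_k\}\subset D_k.
\end{aligned}
$$
Lemma 1(c) gives $|D_k|\le C/(m_kN_k)$ and $|V_j|\ge c/(m_kN_k)$. Property 1 and (9) give $\phi^k\le f_j+2T_{k,j}$ on $V_j$.

By Lemmas 4(a) and 7, with conditional probability at least $c$, all fish are captured and outside $D_k$ at the middle of iteration $k$. Condition on such a state. If no fish is captured at an index in $\mathcal J$, we are done by Lemma 2. Otherwise, choose an occupied index $j\in\mathcal J$ that minimizes $f_j+2T_{k,j}$, and choose a fish captured at $z_j$.

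Consider the event that, in the second half of the iteration, exactly one trial falls in $D_k$, that it belongs to the chosen fish, and that it lies in $V_j$. Summing over the time of this trial, the event has probability at least
$$\frac{N_k}2\,c_1|V_j|\,(1-c_2|D_k|)^{m_kN_k}\ge\frac c{m_k}.$$
Call this trial $y$. Every other position $x$ taken in the second half by a fish captured at some $j'\in\mathcal J$ is outside $D_k$ and has $H(x)\le s_k$. Therefore
$$\phi^k(x)\ge f(x)>f_{j'}+2T_{k,j'}\ge f_j+2T_{k,j}\ge\phi^k(y).$$
So $y$ is accepted, is never replaced, and beats all other fish captured at indices in $\mathcal J$. Either $x^{(k)}=y$, which is exposed, or $x^{(k)}$ is captured at an index outside $\mathcal J$. □

## 4 Convergence of the penalty algorithm

We use Lévy's extension of the Borel–Cantelli lemma [19, Theorem 12.15]. It states that if events $E_i$ are adapted to a filtration $\{\mathscr G_i\}$, then almost surely on the event $\sum_i\mathbf P[E_i\mid\mathscr G_{i-1}]=\infty$, infinitely many $E_i$ occur. All theorems concern Algorithm 1 under A1–A4.

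**Theorem 1** *Let $\beta\ge q$. With probability one:*

*(a) every accumulation point of $\{x^{(k)}\}$ is a local minimizer, and $Q_k(x^{(k)})\to0$;*

*(b) if $z_j$ is an accumulation point and $\beta>\beta_j$, then $x^{(k)}\to z_j$.*

*Proof* Since $\sum_km_ke^{-ck}<\infty$, almost surely the conclusions of Lemma 4 hold for all fish and all large $k$. This is true simultaneously for all admissible rational constants $T_k$ and rational exponents $b$. Thus, for large $k$, $x^{(k)}$ is captured at some $z_{j(k)}$ and $\phi^k(x^{(k)})\le f_{j(k)}+o(1)$. Lemma 2 and A3 give (a).

For (b), choose rational $\theta>\Theta$ and $b$ with
$$(1-\gamma)\theta<b<\min\{1,(\beta-q)/\kappa_j\}. \tag{10}$$
The iterate $x^{(k)}$ is captured at $z_j$ for arbitrarily large $k$. For such $k$, Lemma 5 gives $x^{(k)}\in W_j^{k+1}$, and Lemma 2 gives $x^{(k+1)}\in W_j^{k+1}$. Induction and (a) finish the proof. □

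**Lemma 9** Let $\beta$, $\theta$ and $\mathcal J$ be as in Lemma 8. Almost surely on $\{\Theta>\theta\}$:

(a) if $\mathcal J$ indexes the nonglobal local minimizers, then $x^{(k)}$ is captured at a global minimizer infinitely often;

(b) if $m_k=o(\log k)$, then for each index $l$, $x^{(k)}$ is captured at an index in $\{l\}\cup\mathcal J^c$ infinitely often.

*Proof* Let $E_i\in\mathscr F_{(i+1)^2}$ be the event that the asserted capture occurs at iteration $k(i)$ or $k(i)+1$. Suppose that $x^{(k(i))}$ is exposed.

In case (a), Lemmas 6 and 4(a) show that, with conditional probability at least $c$, the first fish ends the next iteration captured at a global minimizer and all other fish end it captured somewhere. Then $E_i$ occurs, by Lemma 2.

In case (b), Lemma 6 and independence show that all fish end the next iteration captured at $z_l$ with conditional probability at least $c^{m_{k(i)+1}}=i^{-o(1)}$.

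Since $m_k=k^{o(1)}$, Lemma 8 gives, in both cases, $\mathbf P[E_i\mid\mathscr F_{i^2}]\ge i^{-1/2}$ for all large $i$ with $\theta_{i^2}\ge\theta$. On a run with $\Theta>\theta$, the last estimate in (2) provides $\epsilon>0$ and infinitely many $I$ such that $\theta_{i^2}\ge\theta$ for all $I\le i\le(1+\epsilon)I$. The conditional probabilities therefore have a divergent sum, and Lévy's lemma applies. □

We can now prove the main result.

**Theorem 2** *Almost surely on the event $\{q\le\beta<\beta^*\}$, some accumulation point of $\{x^{(k)}\}$ is a global minimizer of (1). If moreover $m_k/\log k\to\infty$, then every accumulation point is a global minimizer.*

*Proof* Let $\mathcal J$ index the nonglobal local minimizers. The event in question is a union of events $\{\Theta>\theta\}$, over the rational $\theta$ that satisfy (8). Lemma 9(a) and Theorem 1(a) give the first assertion.

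By Lemmas 2, 4(a) and 6, for large $k$, the probability that $x^{(k-1)}$ is captured at a global minimizer while $x^{(k)}$ is not is at most
$$(1-c)^{m_k}+m_ke^{-ck}.$$
This is summable if $m_k/\log k\to\infty$. Capture at a global minimizer is then lost only finitely often. It occurs infinitely often, so it holds for all large $k$. Theorem 1(a) completes the proof. □

The next two theorems show what happens on either side of this window.

**Theorem 3** *Let $\bar\Theta=\Theta$ if the weights are prescribed, and $\bar\Theta=1$ otherwise. If $\beta>q+(1-\gamma)\bar\Theta\kappa_j$, then $x^{(k)}\to z_j$ with positive probability.*

*Proof* Choose $\theta>\bar\Theta$ and $b$ satisfying (10). Take $K$ large, so that in particular $\theta_k\le\theta$ for $k\ge K$ on all runs. Suppose that all fish are captured at $z_j$ at the middle of iteration $K$. By Lemmas 2, 4(b) and 5, we then have $x^{(k)}\in W_j^{k+1}$ for all $k\ge K$, with conditional probability at least
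$$1-\sum_{k\ge K}m_ke^{-ck}>0.$$
By Theorem 1(a), it suffices to show that the supposed state has positive probability.

Fix $0<\epsilon<H(x^{(0)})$ with $c_2|\{H\le\epsilon\}|<1$, and enlarge $K$ so that $2\delta_K<\epsilon$. With positive probability, all trials before iteration $K$ avoid $\{H\le\epsilon\}$. Then $H(x^{(K-1)})>\epsilon$.

In iteration $K$, as long as a fish has $H\ge\epsilon_0$, require its trial to be a success in the sense of Lemma 3, applied with $\epsilon_0$, and to avoid $\{H\le2\delta_K\}$. This has positive probability, because the volume of the latter set tends to zero. After a bounded number of steps, the fish satisfies $2\delta_K<H<\epsilon_0$.

Now require its next $J$ trials to lie in the sets (7), constructed from its present position with $\lambda=2$. This also has positive probability, and leaves it captured at $z_j$ before the middle. The fish are independent, so they all do this with positive probability. □

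**Theorem 4** *If $0<\beta<q$, then with probability one the set of accumulation points of $\{x^{(k)}\}$ is $F$.*

*Proof* Lemma 3 and the Borel–Cantelli lemma show that all accumulation points are feasible. Fix $z\in F$ and $0<\varrho\le r/4$. Put
$$s_k=(m_kN_k)^{-1/q},\qquad D_k=\{H\le2s_k\}.$$
Since $\beta<q$, we have $\delta_k=o(s_k)$.

Let $k=k(i)$. By Lemmas 3 and 7, almost surely for large $i$, the following has probability at least $c$ given $\mathscr F_{i^2}$: at the middle of iteration $k$, no fish is in $D_k$ and the first fish has visited $\{H<\epsilon_0\}$. Condition on such a state.

Choose $J+1$ times in the second half of the iteration. Take a chain from $a_0$ to $a_J=z$, where $a_0$ is a feasible point nearest to the first fish just before the first chosen time. Require the trials of this fish at the chosen times to lie, in order, in
$$\{x\in B(a_l,\varrho):\tfrac12 4^{-l}s_k\le H(x)\le4^{-l}s_k\},\qquad l=0,\dots,J.$$
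Require all other trials in the second half to avoid $D_k$.

Each chosen set is within distance $r$ of the fish, and has volume at least $c/(m_kN_k)$. Each chosen trial at least halves $H$, so it is accepted, by (3). After the first of them, the fish rejects all trials outside $D_k$, by Property 2. By the same property, it ends as the best fish. Thus $x^{(k)}\in B(z,\varrho)$.

Different choices of times give disjoint events. Their union has probability at least
$$\binom{\lceil N_k/2\rceil}{J+1}\Big(\frac c{m_kN_k}\Big)^{J+1}(1-c_2|D_k|)^{m_kN_k}\ge c\,m_k^{-J-1}=i^{-o(1)}.$$
By Lévy's lemma, $B(z,\varrho)$ is visited infinitely often. Let $z$ range over a countable dense subset of $F$, and let $\varrho\downarrow0$. □

**Corollary 1** *Suppose that (1) has a nonglobal local minimizer, that the weights are prescribed, that $m_k/\log k\to\infty$, and that $\beta\ne\beta^*$. Then all accumulation points are global minimizers with probability one if and only if $q\le\beta<\beta^*$.*

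*Proof* Combine Theorems 2–4. □

Finally, the logarithmic condition on the population is of the right order.

**Theorem 5** *Let $\beta\ge q$ and $m_k=o(\log k)$. Almost surely on the event that $\beta\ne\beta_j$ for all $j$:*

*(a) if $\beta<\beta_j$ for all $j$, the accumulation points are exactly the local minimizers;*

*(b) otherwise, $\{x^{(k)}\}$ converges to some $z_j$ with $\beta_j<\beta$.*

*Proof* Almost surely, Lemma 9(b) holds simultaneously for all admissible pairs of a rational $\theta$ and a set $\mathcal J$. On a given run, take $\mathcal J=\{j:\beta<\beta_j\}$ and a rational $\theta<\Theta$ satisfying (8).

In case (a), $\mathcal J^c$ is empty, so each $z_l$ captures the iterates infinitely often. Theorem 1(a) gives the claim. In case (b), take $l\notin\mathcal J$. Then some $z_j$ with $\beta_j<\beta$ is an accumulation point, and Theorem 1(b) applies. □

## 5 Examples and comparison with other penalties

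### 5.1 Two examples

Let $\Omega=[-2,2]^2$, and minimize $x_1/2-x_1^2$ on the circle $x_1^2+x_2^2=1$. The global minimizer is $(-1,0)$ and the other local minimizer is $(1,0)$. Both have $\kappa_j=1/2$. Draw trials uniformly from a square centered at the fish, with any fixed half-side at most $1/10$. Assumptions A1–A4 hold.

Use the update rule of [1] with the values recommended there, $\gamma=1/4$ and $\gamma_\tau=2$. Then $\Theta\in[1/2,1]$, so $19/16\le\beta^*\le11/8$. Take $m_k=\lceil\log^2(k+1)\rceil$ and $N_k=\nu^k$, so that $\nu=4^\beta$. Since $4^{19/16}>5$ and $4^{11/8}<7$, Theorems 2–4 give Table 1.

**Table 1** Proved behavior for different growth factors of the inner budget

| $\nu$ | Behavior of $\{x^{(k)}\}$ |
|---|---|
| 3 | accumulates on the whole circle, with probability one |
| 4 or 5 | converges to the global minimizer, with probability one |
| 7 or more | converges to the nonglobal minimizer, with positive probability |

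Now add the constraint $x_1\ge-0.9$ and keep $\tau$ constant. The global minimizers are the endpoints of the feasible arc. They have $\kappa_j=1$ and $\beta_j=7/4$, whereas $(1,0)$ has $\beta_j=11/8$. With one fish and $\nu=8$, that is, $\beta=3/2$, Theorem 5 shows that the iterates converge to the nonglobal minimizer *with probability one*.

### 5.2 Penalties of moderate growth

In Theorem 5(a), the iterates approach the set of local minimizers and their penalties tend to zero, yet they keep changing basin. This cannot happen with the usual penalties.

**Proposition 1** *Replace $Q_k$ in Algorithm 1 by other nonnegative penalty terms, and allow arbitrary budgets and populations. Suppose that, along a run, $Q_{k+1}\le\Gamma Q_k$ for some constant $\Gamma$, and that $\sup\{H(x):Q_k(x)\le M\}\to0$ for every $M$. If all accumulation points are local minimizers and $Q_k(x^{(k)})\to0$, then $\{x^{(k)}\}$ converges.*

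*Proof* The second condition on $Q_k$ replaces Property 2 in the proof of Lemma 2. So $W_j^k$ is still invariant under accepted moves for large $k$. For large $k$, the iterate $x^{(k)}$ is arbitrarily close to some $z_j$, and
$$\phi^{k+1}(x^{(k)})\le f(x^{(k)})+\Gamma Q_k(x^{(k)})\le f_j+\eta.$$
Hence $x^{(k+1)}\in B(z_j,r/2)$, and the index $j$ never changes again. □

The conditions on $Q_k$ hold for the quadratic and $\ell_1$ penalties when $\tau_k\to\infty$ and $\tau_{k+1}\le\gamma_\tau\tau_k$. They also hold, for such weights and decreasing $\mu_k$, for the non-coercive penalty $\tau\mu\log(1+e^{t/\mu})$ of [6], since it is increasing in $\mu$ and at least $\tau t$.

## 6 Conclusions

Under A1–A4, the coercive penalty of [1] gives almost sure global convergence to an inner solver that makes only short elitist moves, provided the population grows slightly faster than $\log k$ and the budget exponent lies in $[q,\beta^*)$. For prescribed weights, both ends of this window are sharp. The inner solver must be accurate enough to distinguish the local minima, and inaccurate enough for the next update to dislodge its answer.

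The results are asymptotic, and we make no claim of practical efficiency. They concern random moves of fixed scale, and do not cover step-size adaptation or the chasing, swarming and leaping moves of the full AFS algorithm. The critical case $\beta=\beta^*$ remains open. So does the exact value of $\Theta$ under the adaptive rule of [1], for which our thresholds are given in terms of the run, with explicit deterministic bounds.

## References

1. Rocha, A.M.A.C., Costa, M.F.P., Fernandes, E.M.G.P.: On a smoothed penalty-based algorithm for global optimization. J. Glob. Optim. **69**, 561–585 (2017)
2. Birgin, E.G., Floudas, C.A., Martínez, J.M.: Global minimization using an augmented Lagrangian method with variable lower-level constraints. Math. Program. **125**, 139–162 (2010)
3. Di Pillo, G., Lucidi, S., Rinaldi, F.: An approach to constrained global optimization based on exact penalty functions. J. Glob. Optim. **54**, 251–260 (2012)
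4. Birgin, E.G., De Marchi, A., Mehlitz, P.: Elastically safeguarded augmented Lagrangian methods. arXiv:2607.02697 (2026)
5. Auslender, A., Cominetti, R., Haddou, M.: Asymptotic analysis for penalty and barrier methods in convex and linear programming. Math. Oper. Res. **22**, 43–62 (1997)
6. Gonzaga, C.C., Castillo, R.A.: A nonlinear programming algorithm based on non-coercive penalty functions. Math. Program. **96**, 87–101 (2003)
7. Rudolph, G.: Convergence of evolutionary algorithms in general search spaces. In: Proc. Third IEEE Conference on Evolutionary Computation, pp. 50–54 (1996)
8. Rocha, A.M.A.C., Fernandes, E.M.G.P., Martins, T.F.M.C.: Novel fish swarm heuristics for bound constrained global optimization problems. In: ICCSA 2011, LNCS 6784, pp. 185–199 (2011)
9. Glasmachers, T.: Global convergence of the (1+1) evolution strategy. arXiv:1706.02887 (2017)
10. Diouane, Y.: A merit function approach for evolution strategies. arXiv:1804.11111 (2018)
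11. Hajek, B.: Cooling schedules for optimal annealing. Math. Oper. Res. **13**, 311–329 (1988)
12. Locatelli, M.: Convergence of a simulated annealing algorithm for continuous global optimization. J. Glob. Optim. **18**, 219–234 (2000)
13. Wah, B.W., Chen, Y., Wang, T.: Simulated annealing with asymptotic convergence for nonlinear constrained optimization. J. Glob. Optim. **39**, 1–37 (2007)
14. Cerf, R.: Asymptotic convergence of genetic algorithms. Adv. Appl. Probab. **30**, 521–550 (1998)
15. Morris, P.: The breakout method for escaping from local minima. In: Proc. AAAI-93, pp. 40–45 (1993)
16. Zhou, Y., He, J.: A runtime analysis of evolutionary algorithms for constrained optimization problems. IEEE Trans. Evol. Comput. **11**, 608–619 (2007)
17. Creutz, M.: Microcanonical Monte Carlo simulation. Phys. Rev. Lett. **50**, 1411–1414 (1983)
18. Wales, D.J., Doye, J.P.K.: Global optimization by basin-hopping and the lowest energy structures of Lennard-Jones clusters containing up to 110 atoms. J. Phys. Chem. A **101**, 5111–5116 (1997)
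19. Williams, D.: Probability with Martingales. Cambridge University Press, Cambridge (1991)
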